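\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\KL}{KL}

\title{An Optimal Update for the Language-Model Head\\ in Hilbert Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hilbert's projective distance measures an update of the language-model head by the diameter of its rows, and it leads to RowNorm as an approximate steepest descent step. This describes one step and leaves open how quickly the head can be trained. We determine that rate for an arbitrary fixed distribution of bounded hidden states and labels. Our update, \emph{lifted RowNorm}, appends the predicted token frequencies to the momentum matrix as one extra column, normalizes the rows, and uses the normalized extra column as a temporary logit offset. For a $V\times d$ head it costs $O(Vd)$ per step. Against any head within Hilbert distance $\kappa\geq1$ of the initialization, its last iterate has expected excess loss
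\[
O\!\left(\frac{\kappa^2}{T^2}+\kappa\sqrt{\frac{V}{BT}}\right)
\]
after $T\gtrsim\kappa\log\kappa$ steps with batch size $B$. The first term depends on neither $V$ nor $d$, although general smooth functions cannot be accelerated in this geometry. Both terms are optimal in the worst case. The first is unavoidable at large $V$ for every randomized algorithm whose queries are answered to any fixed positive tolerance. The second is unavoidable at large $d$ for every estimator. In contrast, exact diameter-constrained steepest descent with exact line search can have error $\Omega(\kappa^2/T)$.
\end{abstract}

\section{Introduction}

The language-model head (LM head) is a matrix $U\in\R^{V\times d}$ that turns a hidden state $h$ into the next token distribution $p_U(h)=\softmax(Uh)$. Muon, which is designed around the spectral norm, is normally not applied to this matrix \citep{jordan}. Somasundaram et al.~\citep{source} proposed measuring a head update by Hilbert's projective distance $\mathcal H(p,p')=\max_i\log(p_i/p'_i)-\min_i\log(p_i/p'_i)$. For an update $S$ with rows $s_i^\top$, they proved that
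\begin{equation}
\sup_{\norm{h}\leq H}\mathcal H\bigl(p_{U+S}(h),p_U(h)\bigr)=H\,D(S),
\qquad D(S)=\max_{i<j}\norm{s_i-s_j}.
\label{eq:diameter}
\end{equation}
They also showed that RowNorm, which normalizes each gradient row, obtains at least $1/\sqrt2$ of the best first-order decrease under a diameter bound.

These results concern a single step. The reason to choose a geometry is to train faster, and in the experiments of \citep{source} RowNorm finishes slightly behind AdamW. We therefore ask:
\begin{center}
\emph{How many steps and how many tokens are needed to match a head that lies\\ within a given Hilbert distance, and which update achieves this?}
\end{center}

Call this distance $\kappa$. Standard theory offers two full-batch rates. Using the Hilbert geometry gives error $O(\kappa^2/T)$ after $T$ steps. Nesterov's method gives $O(V\kappa^2/T^2)$, which is no better until $T$ exceeds the vocabulary size. The diameter is a norm of $\ell_\infty$ type, and smoothness in such a norm does not permit a dimension-free rate of $1/T^2$ \citep{gn}.

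We show that the LM head admits this rate nonetheless. The curvature of the loss in row $i$ is controlled by the frequency $q_i$ with which the model currently predicts token $i$, and these frequencies sum to one. Lifted RowNorm uses them as an extra column inside the row normalization. The frequencies move during training, and a small logit offset cancels the first-order effect of this movement. The coupling is inspired by Sherman's area convexity \citep{sherman}. The resulting method has a single loop, uses one minibatch per step, and stores nothing per example.

We then prove matching lower bounds. The bound on steps covers methods that use curvature information and unlimited computation. Table~\ref{tab:rates} summarizes the step counts, and Appendix~\ref{app:related} discusses earlier work.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Full-batch steps to excess loss $\varepsilon$ & Reference\\
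\midrule
Euclidean or adaptive acceleration & $\widetilde O(\kappa\sqrt{V/\varepsilon})$ & \citep{nesterov,xie}\\
RowNorm as a conditional gradient method & $O(\kappa^2/\varepsilon)$ & \citep{jaggi,pethick}\\
Exact diameter descent with line search & $\Omega(\kappa^2/\varepsilon)$ & equation~\ref{eq:sd-lower}\\
\textbf{Lifted RowNorm} & $O(\kappa/\sqrt\varepsilon+\kappa\log\kappa)$ & equation~\ref{eq:rate}\\
Any method (positive tolerance, large $V$) & $\Omega(\kappa/\sqrt\varepsilon)$ & equation~\ref{eq:step-lower}\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst case step counts for the LM head.} Lower bounds are for small $\varepsilon$.}
\label{tab:rates}
\end{table}

All results concern an untied, bias-free head under cross entropy, with the distribution of hidden states held fixed. We do not analyze joint training with the backbone, and we report no experiments.

\section{Curvature of the LM Head}
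\label{sec:curvature}

Vector norms are Euclidean, and matrix inner products are Frobenius. Let $(h,y)$ follow any distribution with $\norm h\leq H$ and $y\in\{1,\dots,V\}$, and let $\cL(U)=-\E\log p_U(h)_y$. Fix an initialization $U_0$ and a radius $R$. We compare against an arbitrary head $U^\star$ satisfying
\[
D(U^\star-U_0)\leq R,\qquad\text{and we write}\qquad \kappa=HR.
\]
We assume $\kappa\geq1$, which can be arranged by enlarging $R$. Two probability vectors satisfy $\abs{\log(p_i/p'_i)}\leq\mathcal H(p,p')$ for every $i$, because their log ratios cannot all have the same strict sign. Equation~\ref{eq:diameter} therefore gives $\Delta_0\coloneqq\cL(U_0)-\cL(U^\star)\leq\kappa$.

\paragraph{Global curvature.}
The second derivative of $\cL$ along $S$ is the expected variance of the coordinates of $Sh$ under $p_U(h)$. It is at most $H^2D(S)^2/4$, which yields the rate $\kappa^2/T$. The accelerated guarantees of \citep{xie} depend instead on the trace of one diagonal matrix that dominates every Hessian. Already for $d=1$ and $h=H$, this trace is at least $VH^2/4$, since any token can receive probability $1/2$. We need a description of curvature that moves with the iterate.

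\paragraph{The lifted loss.}
For a logit offset $b\in\R^V$, let $p=\softmax(Uh+b)$ and define
\[
\Phi(U,b)=\E\Bigl[\log\sum_i e^{(Uh+b)_i}-(Uh)_y\Bigr].
\]
This function is jointly convex. It satisfies $\Phi(U,0)=\cL(U)$, and $\Phi(U,b)\geq\cL(U)$ for $b\geq0$. Its gradients are
\[
G=\nabla_U\Phi=\E\bigl[(p-e_y)h^\top\bigr],\qquad q=\nabla_b\Phi=\E[p].
\]
Thus $q$ is the probability vector of predicted token frequencies.

\paragraph{Local curvature.}
Let primes denote the same quantities at a second point $(U',b')$. Direct substitution gives
\begin{equation}
\Phi(U',b')-\Phi(U,b)-\inner{G}{U'-U}-\inner{q}{b'-b}=\E\KL(p\,\|\,p')\eqqcolon K.
\label{eq:bregman}
\end{equation}
Suppose that $\mathcal H(p,p')\leq\log(3/2)$ for every $h$ with $\norm h\leq H$. Writing $G_i$ for the $i$th row of $G$, we have
\begin{equation}
\boxed{
\sum_i\frac{\norm{G_i-G'_i}^2}{\min\{q_i,q'_i\}}\leq3H^2K,
\qquad
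\sum_i\frac{(q_i-q'_i)^2}{\min\{q_i,q'_i\}}\leq3K.}
\label{eq:local}
\end{equation}
Indeed, Taylor's theorem for $x\log x$ and the bound $p_i/p'_i\in[2/3,3/2]$ give
\[
\KL(p\,\|\,p')\geq\sum_i\frac{(p_i-p'_i)^2}{2\max\{p_i,p'_i\}}\geq\sum_i\frac{(p_i-p'_i)^2}{3\min\{p_i,p'_i\}}.
\]
By Cauchy--Schwarz, $(\E\abs{p_i-p'_i})^2\leq\min\{q_i,q'_i\}\,\E[(p_i-p'_i)^2/\min\{p_i,p'_i\}]$. Both $\norm{G_i-G'_i}/H$ and $\abs{q_i-q'_i}$ are at most $\E\abs{p_i-p'_i}$, and equation~\ref{eq:local} follows.

\section{Accelerated Descent for the LM Head}
\label{sec:algorithm}

At step $t$, the optimizer evaluates a fresh minibatch of $B$ independent examples at $(U_t,b_t)$. It receives the minibatch averages $\widehat G_t$ of $(p-e_y)h^\top$ and $\widehat q_t$ of $p$. We allow these to carry additional errors $E_t$ and $e_t$, which may depend on everything that has happened so far, subject to
\[
\sum_i\bigl(\norm{E_{t,i}}/H+\abs{e_{t,i}}\bigr)\leq\xi.
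\]
We take $\widehat q_t\geq0$, since clipping at zero can only reduce its error. Exact arithmetic corresponds to $\xi=0$, and full-batch training corresponds to $B=\infty$.

\subsection{Lifted RowNorm}

Choose step sizes $\alpha_0,\alpha_1,\dots$ with
\begin{equation}
0<\alpha_t\leq\frac1{100\kappa}\quad(t\geq0),
\qquad
(1-\alpha_t)\,\alpha_{t-1}^2\leq\alpha_t^2\quad(t\geq1).
\label{eq:schedule}
\end{equation}
The second condition limits how fast they decay. Set
\[
\lambda_t=100\kappa^2\alpha_t^2,\qquad \nu_t=10\kappa\sqrt{\alpha_t/(BV)}.
\]
Let $\mathsf{RN}$ scale each row of a $V\times(d+1)$ matrix to unit length, sending a zero row to $(0,\dots,0,1)$. Start from $M_0=0$ and $b_0=\lambda_0\one$. For $t\geq1$, compute
\begin{equation}
\boxed{
\begin{aligned}
N_t&=(1-\alpha_t)M_{t-1}+\alpha_t\widehat G_{t-1},\\
\bigl[\,Z_t\ \big|\ \theta_t\,\bigr]&=\mathsf{RN}\bigl(\bigl[\,RN_t\ \big|\ \lambda_t\widehat q_{t-1}+\nu_t\one\,\bigr]\bigr),\\
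U_t&=U_0+(1-\alpha_t)(U_{t-1}-U_0)-\alpha_tRZ_t,\qquad b_t=\lambda_t\theta_t,\\
M_t&=(1-\alpha_t)M_{t-1}+\alpha_t\widehat G_t.
\end{aligned}}
\label{eq:algorithm}
\end{equation}
Here $Z_t\in\R^{V\times d}$ and $\theta_t\in[0,1]^V$.

Without the extra column, this is RowNorm with Nesterov momentum and decoupled weight decay toward $U_0$. The column adds $O(V)$ storage and no further pass over the data. The offset never exceeds $1/100$, and it is discarded at the end, so the trained head has no bias. Each weight update has Hilbert size at most $4\kappa\alpha_t\leq0.04$.

\paragraph{How fast does lifted RowNorm converge?}
For every $V$, $d$, $B$ and $T$, every data distribution and comparator as in Section~\ref{sec:curvature}, and every schedule satisfying equation~\ref{eq:schedule},
\begin{equation}
\boxed{
\E\cL(U_T)-\cL(U^\star)\leq
\Delta_0\prod_{t=1}^T(1-\alpha_t)+200\kappa^2\alpha_T^2+18\kappa\sqrt{\frac{\alpha_TV}{B}}+38\kappa\xi.}
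\label{eq:main}
\end{equation}
This is our main theorem, and Appendix~\ref{app:main} proves it. The constants have not been optimized.

\paragraph{What does the offset do?}
When a momentum row is small and $\nu_t=0$, equation~\ref{eq:algorithm} divides it by approximately $\lambda_tq_i$. This is the preconditioner that equation~\ref{eq:local} calls for. Changing the preconditioner, however, introduces a term proportional to $\inner{q_t-q_{t-1}}{\theta_t}$. This term is first order in the change of $q$, whereas $K$ only controls second-order terms. The offset contributes a matching term $\inner{q_t}{\theta_t-\theta_{t-1}}$. Their sum telescopes, up to the second-order remainder $\inner{q_t-q_{t-1}}{\theta_t-\theta_{t-1}}$.

\paragraph{A constant phase followed by decay.}
Let $T_0=\lceil100\kappa\log\kappa\rceil$ and $\alpha_t=2/(200\kappa+\max\{0,t-T_0\})$. Equation~\ref{eq:schedule} holds because $s(s-2)\leq(s-1)^2$. The first $T_0$ factors $1-\alpha_t$ multiply to at most $1/\kappa$. The remaining factors multiply to at most $\alpha_T^2/\alpha_0^2$, again by equation~\ref{eq:schedule}. For $T\geq\max\{1,2T_0\}$ we have $\alpha_T\leq4/T$. Since $\Delta_0\leq\kappa$, there is a universal constant $C$ with
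\begin{equation}
\boxed{
\E\cL(U_T)-\cL(U^\star)\leq C\left(\frac{\kappa^2}{T^2}+\kappa\sqrt{\frac{V}{BT}}+\kappa\xi\right).}
\label{eq:rate}
\end{equation}
A single run therefore reaches excess loss $\varepsilon\leq1$ with $O(\kappa/\sqrt\varepsilon+\kappa\log\kappa)$ steps and $O(\kappa^2V/\varepsilon^2)$ training tokens, while tolerating errors $\xi$ of order $\varepsilon/\kappa$.

\section{Limits of LM Head Training}
\label{sec:limits}

\paragraph{Can any optimizer take fewer steps?}
We give the competing algorithm more than gradients. A \emph{query} is a list of vector-valued functions $f_1,\dots,f_V$ satisfying $\sum_k\norm{f_k(h,y)}\leq1$ for all $y$ and all $\norm h\leq H$. An oracle with tolerance $\xi$ returns vectors $\widehat f_k$ such that $\sum_k\lVert\widehat f_k-\E f_k\rVert\leq\xi$. One query supplies the full-batch pair $(G,q)$, with the error model of Section~\ref{sec:algorithm} up to a constant factor. After rescaling, loss values, Hessian-vector products and feature covariances are also queries. The algorithm knows $U_0$ and may be adaptive and randomized. It may output any predictor $\widehat p$, whose cross entropy we denote by $\cL(\widehat p)$.

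Let $0<\xi\leq1$, $T\geq\kappa$, and $d=V\geq200T^2/\xi^2$. There is an initialization $U_0$ with the following property. For every algorithm making $T$ queries, some data distribution, some $U^\star$ with $D(U^\star-U_0)\leq R$, and some oracle with tolerance $\xi$ give
\begin{equation}
\boxed{\E\cL(\widehat p)-\cL(U^\star)\geq10^{-7}\,\frac{\kappa^2}{T^2}.}
\label{eq:step-lower}
\end{equation}
If $\kappa\geq20\log V$, one may take $U_0=0$. The right side does not shrink with $\xi$, so no fixed level of precision permits a better vocabulary-free rate. The proof, in Appendix~\ref{app:steps}, does require $\xi>0$.

\paragraph{Can any optimizer use fewer tokens?}
Let $V\geq2$, $n\geq\kappa^2V$, $d=\lceil2\kappa\sqrt{n/V}\rceil$, and $U_0=0$. For every predictor computed from $n$ independent examples, some data distribution and some $U^\star$ with $D(U^\star)\leq R$ give
\begin{equation}
\boxed{\E\cL(\widehat p)-\cL(U^\star)\geq\frac{\kappa}{160}\sqrt{\frac Vn}.}
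\label{eq:token-lower}
\end{equation}
With $n=BT$, this matches the second term of equation~\ref{eq:rate}. Appendix~\ref{app:tokens} gives the proof.

\paragraph{Would the exact diameter step be enough?}
Suppose the diameter-constrained problem of \citep{source} could be solved at no cost, and each step were followed by an exact line search. For every $T\geq\kappa$, there is an instance with $V=d=2$ and exact gradients on which this method has
\begin{equation}
\boxed{\cL(U_T)-\cL(U^\star)\geq\frac{\kappa^2}{360\,T}.}
\label{eq:sd-lower}
\end{equation}
Removing the factor $1/\sqrt2$ from RowNorm would therefore not, by itself, give the optimal rate.

\paragraph{What about spectral updates?}
When $d=1$, gradient descent, Muon and Shampoo keep $U_t-U_0$ in the span of the gradients they have received, whatever their momentum and step sizes. Consider any method with this property whose iterates satisfy $HD(U_t-U_0)\leq\rho$, where $\rho\geq1$. For $0<\xi\leq1$, there is an instance with full-batch gradients and errors at most $\xi$ on which
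\begin{equation}
\boxed{1\leq T\leq\frac{\xi V}{64\rho}\quad\Longrightarrow\quad\cL(U_T)-\cL(U^\star)\geq\frac1{20}.}
\label{eq:spectral-lower}
\end{equation}
At fixed precision, such a method needs a number of steps linear in $V$. Lifted RowNorm obeys the same displacement bound with $\rho=2\kappa$, and its step count does not involve $V$. Appendix~\ref{app:separations} proves equations~\ref{eq:sd-lower} and~\ref{eq:spectral-lower}.

\section{Conclusion}

The Hilbert distance $\kappa$ from the initialization to the target determines the cost of training an LM head on fixed hidden states. For small $\varepsilon$, the worst case cost is $\Theta(\kappa/\sqrt\varepsilon)$ steps and $\Theta(\kappa^2V/\varepsilon^2)$ tokens, in the senses made precise in Section~\ref{sec:limits}. Steepest descent with line search does not attain this step count. RowNorm with momentum does, once the predicted token frequencies are added as an extra column and returned to the model as a logit offset. It remains open whether the initial $\kappa\log\kappa$ steps are necessary, and whether lifted RowNorm helps when the backbone is trained together with the head.

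\appendix

\section{Related work}
\label{app:related}

\paragraph{Row normalization and the LM head.}
RowNorm has been derived from operator norms \citep{pethick}, softmax symmetries \citep{lau}, Hilbert distance \citep{source,followup}, and total variation \citep{ma}. With weight decay it is a conditional gradient method \citep{pethick}, so the $1/T$ analysis of \citep{jaggi} applies. Kim et al.~\citep{kim} study its generalization in Gaussian data models. The effect of token frequencies on gradient descent and sign descent is studied in \citep{kunstner}, and scaling laws for a linear bigram model are derived in \citep{benhaim}. Our upper bound assumes nothing about the data beyond $\norm h\leq H$.

\paragraph{Acceleration in $\ell_\infty$ geometry.}
Guzm\'an and Nemirovski~\citep{gn} show that, in high dimension, the rate $1/T$ is optimal up to logarithms for general $\ell_\infty$-smooth convex functions. Xie et al.~\citep{xie} accelerate under a stronger smoothness condition, whose constant grows linearly with $V$ for the LM head. Sherman~\citep{sherman} avoids the barrier for box-simplex games by weighting one player's quadratic regularizer with the other player's distribution; see also \citep{cst}. Our extra column and offset are a form of this idea.

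The closest earlier result is by Jambulapati et al.~\citep{jjst}. They solve box-simplex games with entropy weight $\mu$ in $\widetilde O(1/\sqrt{\mu\varepsilon})$ iterations, which is the same accelerated dependence on $\varepsilon$. Their theorem concerns a box constraint and an explicitly given matrix. The method maintains the full simplex variable, which here would have one entry for every example and token, and its bound hides logarithms of the problem size. Equation~\ref{eq:main} treats Euclidean rows and streaming minibatches, and its optimization terms contain no logarithm of $V$, $d$, or the number of examples.

\paragraph{Momentum and optimism.}
We use the interpretation of acceleration as optimistic online learning \citep{wang}, the anytime averaging of \citep{cutkosky}, and the fact that linear minimization over a curved set is stable when gradients stay away from zero \citep{allw}. The extra column keeps each row away from zero. Lan~\citep{lan} obtains optimal stochastic rates with a fixed strongly convex regularizer, which in our setting costs a factor $V$ in the $1/T^2$ term.

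\paragraph{Lower bounds.}
Our query model is a vector-valued version of statistical queries \citep{kearns,fgv}. Revealing a chain one link at a time is classical \citep{nesterov}. The classical hard functions are not cross entropies of bounded features, so Appendix~\ref{app:steps} builds the chain out of hidden groups of tokens. The bound on training tokens is a standard application of Assouad's method \citep{tsybakov}.

\section{Proof of the lifted RowNorm guarantee}
\label{app:main}

This section proves equation~\ref{eq:main} with a potential function. When $B=\infty$, all terms involving sampling noise are absent.

\paragraph{Normalization.}
Subtract the first row of $U^\star-U_0$ from every row of $U^\star$. This preserves $\cL^\star\coloneqq\cL(U^\star)$, and afterward every row of $X^\star=(U^\star-U_0)/R$ has norm at most one. The iterates $X_t=(U_t-U_0)/R$ satisfy
\[
X_0=0,\qquad X_t=(1-\alpha_t)X_{t-1}-\alpha_tZ_t,
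\]
so their rows also have norm at most one. Let $\Phi_t$, $G_t$ and $q_t$ be the exact quantities at $(U_t,b_t)$, and put $g_t=RG_t$ and $\widehat g_t=R\widehat G_t$. Separate sampling noise from the additional errors by writing
\[
\widehat g_t=g_t+\zeta_t+RE_t,\qquad\widehat q_t=q_t+\omega_t+e_t.
\]
Conditionally on the past, $\zeta_t$ and $\omega_t$ have mean zero. Since $\norm{p-e_y}^2\leq2$ and $\norm p^2\leq1$,
\begin{equation}
\E\norm{\zeta_t}_F^2\leq\frac{2\kappa^2}B,\qquad
\E\norm{\omega_t}^2\leq\frac1B,\qquad
\sum_i\norm{RE_{t,i}}\leq\kappa\xi,\qquad
\sum_i\abs{e_{t,i}}\leq\xi.
\label{eq:noise}
\end{equation}
The minibatch at time $T$ is needed only in the analysis.

\paragraph{Weights.}
Define
\[
A_t=\prod_{s=1}^t(1-\alpha_s)^{-1},\qquad a_t=\alpha_tA_t=A_t-A_{t-1},\qquad\Lambda_t=A_t\lambda_t,\qquad F_t=A_t\nu_t,
\]
with $A_0=1$. By equation~\ref{eq:schedule}, $\Lambda_t$ is nondecreasing and $\lambda_t\leq\kappa\alpha_t\leq1/100$. The same equation gives
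\[
A_{t-1}\sqrt{\alpha_{t-1}}\leq A_t(1-\alpha_t)^{3/4}\sqrt{\alpha_t}\leq A_t\sqrt{\alpha_t}-\tfrac34a_t\sqrt{\alpha_t}.
\]
Hence $F_t$ is nondecreasing, and
\begin{equation}
\sum_{t=1}^Ta_t\sqrt{\alpha_t}\leq\tfrac43A_T\sqrt{\alpha_T}.
\label{eq:weight-sum}
\end{equation}

\paragraph{Consecutive predictions are close.}
The rows of $X_t-X_{t-1}$ have norm at most $2\alpha_t$, and the entries of $b_t-b_{t-1}$ lie in $[-\lambda_{t-1},\lambda_t]$. The Hilbert distance between consecutive predictions is the range of the logit change. It is therefore at most
\[
4\kappa\alpha_t+\lambda_t+\lambda_{t-1}\leq0.06<\log(3/2).
\]
Thus equation~\ref{eq:local} applies with $(U,b)=(U_t,b_t)$ and $(U',b')=(U_{t-1},b_{t-1})$. Let $K_t$ be the corresponding value of $K$.

\paragraph{The lifted rows.}
Let $W_t=A_tRM_t=\sum_{s=1}^ta_s\widehat g_s$, and define vectors in $\R^{d+1}$ by
\[
v_{t,i}=\bigl(W_{t,i},\ \Lambda_tq_{t,i}+F_t\bigr),\qquad
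\widehat v_{t,i}=\bigl(W_{t-1,i}+a_t\widehat g_{t-1,i},\ \Lambda_t\widehat q_{t-1,i}+F_t\bigr).
\]
The $i$th row passed to $\mathsf{RN}$ is $\widehat v_{t,i}/A_t$. So $n_{t,i}=(Z_{t,i},\theta_{t,i})$ is the unit vector along $\widehat v_{t,i}$. Set $Z_0=0$ and $\theta_0=\one$, which agrees with $b_0=\lambda_0\one$. Note that $\norm{v_{t,i}}\geq\Lambda_tq_{t,i}+F_t>0$.

We measure how well $n_t$ aligns with the new and the old lifted rows by
\[
\delta_t^+=\sum_i\bigl(\norm{v_{t,i}}-\inner{v_{t,i}}{n_{t,i}}\bigr),\qquad
\delta_t^-=\sum_i\bigl(\norm{v_{t-1,i}}-\inner{v_{t-1,i}}{n_{t,i}}\bigr).
\]
Both are nonnegative, and $\delta_0^+=0$. For any $v\neq0$ and any unit vector $n$,
\begin{equation}
\norm v-\inner vn=\frac{\norm v}2\,\bigl\lVert n-v/\norm v\bigr\rVert^2.
\label{eq:angle}
\end{equation}

\paragraph{The potential.}
Let $\sigma_t=\sum_i\norm{v_{t,i}}$, and define
\[
\Psi_t=A_t(\Phi_t-\cL^\star)+\sigma_t+\inner{W_t}{X^\star}-\Lambda_t\inner{q_t}{\theta_t}.
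\]
Initially, $\Phi_0=\cL(U_0)+\Lambda_0$ and $\sigma_0=\Lambda_0+VF_0$. At the end, $\Phi_T\geq\cL(U_T)$ and $\sigma_T+\inner{W_T}{X^\star}\geq0$. Therefore
\begin{equation}
\Psi_0=\Delta_0+\Lambda_0+VF_0,\qquad
\Psi_T\geq A_T\bigl(\cL(U_T)-\cL^\star\bigr)-\Lambda_T.
\label{eq:endpoints}
\end{equation}

\paragraph{Change in the potential.}
Convexity of $\Phi$, applied at $(U^\star,0)$, and equation~\ref{eq:bregman} give
\begin{align*}
\Phi_t-\cL^\star&\leq\inner{g_t}{X_t-X^\star}+\inner{q_t}{b_t},\\
\Phi_t-\Phi_{t-1}&=\inner{g_t}{X_t-X_{t-1}}+\inner{q_t}{b_t-b_{t-1}}-K_t.
\end{align*}
Multiply these by $a_t$ and $A_{t-1}$, respectively, and add. Using $A_tX_t-A_{t-1}X_{t-1}=-a_tZ_t$ and $A_tb_t=\Lambda_t\theta_t$, we obtain
\begin{equation}
\begin{aligned}
&A_t(\Phi_t-\cL^\star)-A_{t-1}(\Phi_{t-1}-\cL^\star)\\
&\qquad\leq-a_t\inner{g_t}{Z_t+X^\star}+\inner{q_t}{\Lambda_t\theta_t-\Lambda_{t-1}\theta_{t-1}}-A_{t-1}K_t.
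\end{aligned}
\label{eq:loss-change}
\end{equation}
The definitions of $\delta_t^\pm$ give $\sigma_t-\sigma_{t-1}=\sum_i\inner{v_{t,i}-v_{t-1,i}}{n_{t,i}}+\delta_t^+-\delta_t^-$. Since $\theta_t\leq\one$,
\begin{equation}
\sigma_t-\sigma_{t-1}\leq a_t\inner{\widehat g_t}{Z_t}+\inner{\Lambda_tq_t-\Lambda_{t-1}q_{t-1}}{\theta_t}+V(F_t-F_{t-1})+\delta_t^+-\delta_t^-.
\label{eq:norm-change}
\end{equation}
The terms containing $q$ in equations~\ref{eq:loss-change} and~\ref{eq:norm-change} sum to
\[
\bigl[\Lambda_t\inner{q_t}{\theta_t}-\Lambda_{t-1}\inner{q_{t-1}}{\theta_{t-1}}\bigr]
+(\Lambda_t-\Lambda_{t-1})\inner{q_t}{\theta_t}+Q_t,
\]
where $Q_t=\Lambda_{t-1}\inner{q_t-q_{t-1}}{\theta_t-\theta_{t-1}}$. The bracket cancels against the last term of the potential, and $\inner{q_t}{\theta_t}\leq1$. Adding $\inner{W_t-W_{t-1}}{X^\star}=a_t\inner{\widehat g_t}{X^\star}$ yields
\begin{equation}
\begin{aligned}
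\Psi_t-\Psi_{t-1}\leq{}&a_t\inner{\widehat g_t-g_t}{Z_t+X^\star}+(\Lambda_t-\Lambda_{t-1})+V(F_t-F_{t-1})\\
&+Q_t+\delta_t^+-\delta_t^--A_{t-1}K_t.
\end{aligned}
\label{eq:potential-change}
\end{equation}
The matrix $Z_t$ is determined before minibatch $t$ is drawn. By equation~\ref{eq:noise}, the first term on the right therefore has expectation at most $2a_t\kappa\xi$.

\paragraph{The remainder.}
Let $\bar v_i=v_{t-1,i}/\norm{v_{t-1,i}}$, $x_i=\norm{n_{t,i}-\bar v_i}$, and $x'_i=\norm{n_{t-1,i}-\bar v_i}$. Then $\abs{\theta_{t,i}-\theta_{t-1,i}}\leq x_i+x'_i$. Young's inequality gives
\[
Q_t\leq\Lambda_{t-1}\sum_i\frac{(q_{t,i}-q_{t-1,i})^2}{q_{t-1,i}}
+\frac12\sum_i\Lambda_{t-1}q_{t-1,i}\bigl(x_i^2+(x'_i)^2\bigr).
\]
Apply equation~\ref{eq:local} to the first sum. In the second, use $\Lambda_{t-1}q_{t-1,i}\leq\norm{v_{t-1,i}}$ and equation~\ref{eq:angle}. Since $\Lambda_{t-1}\leq A_t/100$,
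\begin{equation}
Q_t\leq0.03A_tK_t+\delta_t^-+\delta_{t-1}^+.
\label{eq:remainder}
\end{equation}

\paragraph{The alignment error.}
Let $v\neq0$, and let $n$ be a unit vector with $\widehat v=\norm{\widehat v}n$. Comparing both $n$ and $v/\norm v$ with $\widehat v/\norm v$ shows that their distance is at most $2\norm{v-\widehat v}/\norm v$. It is also at most $2$. If $v-\widehat v=r^{(1)}+r^{(2)}+r^{(3)}$, then equation~\ref{eq:angle} and $\min\{1,x+y+z\}^2\leq3(x^2+y^2+z)$, valid for $x,y,z\geq0$, give
\begin{equation}
\norm v-\inner vn\leq\frac{6\lVert r^{(1)}\rVert^2}{\norm v}+\frac{6\lVert r^{(2)}\rVert^2}{\norm v}+6\lVert r^{(3)}\rVert.
\label{eq:split}
\end{equation}
We apply this to each row of $v_t-\widehat v_t$, with
\begin{align*}
r^{(1)}&=\bigl(a_t(g_t-g_{t-1}),\ \Lambda_t(q_t-q_{t-1})\bigr),\\
r^{(2)}&=\bigl(a_t(\zeta_t-\zeta_{t-1}),\ -\Lambda_t\omega_{t-1}\bigr),\\
r^{(3)}&=\bigl(a_tR(E_t-E_{t-1}),\ -\Lambda_te_{t-1}\bigr).
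\end{align*}
For the first part, $\norm{v_{t,i}}\geq\Lambda_tq_{t,i}$ and equation~\ref{eq:local} give
\[
\sum_i\frac{\lVert r_i^{(1)}\rVert^2}{\norm{v_{t,i}}}
\leq\frac{3(\kappa^2a_t^2+\Lambda_t^2)}{\Lambda_t}K_t
=3A_t\Bigl(\frac1{100}+\lambda_t\Bigr)K_t\leq0.06A_tK_t.
\]
For the second part, use $\norm{v_{t,i}}\geq F_t$, $\Lambda_t\leq\kappa a_t$, and $\E\inner{\zeta_t}{\zeta_{t-1}}=0$. Equation~\ref{eq:noise} gives
\[
\E\sum_i\frac{\lVert r_i^{(2)}\rVert^2}{\norm{v_{t,i}}}\leq\frac{5\kappa^2a_t^2}{BF_t}=\frac\kappa2\sqrt{\frac VB}\,a_t\sqrt{\alpha_t}.
\]
For the third part, $\sum_i\lVert r_i^{(3)}\rVert\leq2a_t\kappa\xi+\Lambda_t\xi\leq3a_t\kappa\xi$. Substitution into equation~\ref{eq:split} yields
\begin{equation}
\E\delta_t^+\leq0.36A_t\,\E K_t+3\kappa\sqrt{V/B}\;a_t\sqrt{\alpha_t}+18a_t\kappa\xi.
\label{eq:alignment}
\end{equation}

\paragraph{Summing over steps.}
Insert equation~\ref{eq:remainder} into equation~\ref{eq:potential-change} and sum over $t$. The terms $\delta_t^-$ cancel, and each $\delta_t^+$ appears at most twice. After applying equation~\ref{eq:alignment}, the coefficient of $\E K_t\geq0$ is
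\[
0.03A_t+0.72A_t-A_{t-1}\leq(0.75-0.99)A_t<0.
\]
We drop these terms. Equation~\ref{eq:weight-sum}, the bound $\sum_ta_t\leq A_T$, and the value of $\Psi_0$ then give
\[
\E\Psi_T\leq\Delta_0+\Lambda_T+VF_T+8\kappa\sqrt{V/B}\;A_T\sqrt{\alpha_T}+38A_T\kappa\xi.
\]
Finally, use the lower bound on $\Psi_T$ in equation~\ref{eq:endpoints} and divide by $A_T$:
\[
\E\cL(U_T)-\cL^\star\leq\frac{\Delta_0}{A_T}+2\lambda_T+V\nu_T+8\kappa\sqrt{\frac{\alpha_TV}B}+38\kappa\xi.
\]
Since $V\nu_T=10\kappa\sqrt{\alpha_TV/B}$, this is equation~\ref{eq:main}.

\section{Proof of the lower bound on steps}
\label{app:steps}

This section proves equation~\ref{eq:step-lower}. Tokens are assigned to hidden, ordered layers. A context names two tokens from adjacent layers, and the label slightly favors the higher one. We show that each query reveals only the two outermost layers that were still hidden.

\paragraph{The cost of a wrong comparison.}
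Suppose that, given that the label is one of two tokens, their probabilities are $(1\pm\beta)/2$. Call a predictor \emph{wrong} on this pair if it gives the likelier token no more probability than the other. By Pinsker's inequality, the KL divergence between the true and predicted conditional distributions is then at least $\beta^2/2$. By the chain rule, such contributions from disjoint pairs, weighted by their probabilities, bound the excess cross entropy over the Bayes predictor from below.

\paragraph{The data distribution.}
Set
\[
m=4T,\qquad w=\frac m{4V^2},\qquad\gamma=\frac\kappa{4m}\leq\frac1{16},\qquad\beta=\tanh(\gamma/2),\qquad\tau=5\log V.
\]
Assign the tokens independent uniform layers $\ell(i)\in\{0,\dots,m-1\}$. Let $J_{ij}$ be the indicator of $\ell(j)=\ell(i)+1$. For each ordered pair with $J_{ij}=1$, put mass $w$ on the hidden state $h_{ij}=H(e_i+e_j)/\sqrt2$. Its label is $j$ with probability $(1+\beta)/2$ and $i$ otherwise. Put the remaining mass on $h=0$ with a uniform label.

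Call $\ell$ \emph{balanced} if every layer has between $V/(2m)$ and $3V/(2m)$ tokens. In that case the pairs have total mass at most $9/16$, so the distribution is valid. By Chebyshev's inequality and a union bound, $\ell$ is unbalanced with probability at most $4m^2/V\leq0.32$.

\paragraph{The comparator.}
Let
\[
U_0=\frac{\sqrt2}H\,\tau I,\qquad U^\star=\frac{\sqrt2}H\operatorname{diag}\bigl(\tau+\gamma\ell(i)\bigr).
\]
Then $D(U^\star-U_0)\leq2\gamma m/H\leq R$. If $\kappa\geq20\log V$, we also have $D(U^\star)\leq2(\tau+\gamma m)/H\leq R$, so $U_0=0$ may be used instead.

On $h_{ij}$, the head $U^\star$ gives tokens $i$ and $j$ the correct log odds $\gamma$. Their logits are at least $\tau$, and all other logits vanish. On $h=0$, its prediction is exact. Hence $\cL(U^\star)$ exceeds the Bayes loss by at most $Ve^{-\tau}=V^{-4}$.

\paragraph{What one query reveals.}
Fix a query $f$. Let $f^0$ be its conditional mean at $h=0$, and define
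\[
\varphi_{ij}=\tfrac{1+\beta}2f(h_{ij},j)+\tfrac{1-\beta}2f(h_{ij},i)-f^0.
\]
Then $\sum_k\norm{\varphi_{ij,k}}\leq2$, and the exact answer is $f^0+w\sum_{i\neq j}J_{ij}\varphi_{ij}$. We use this formula for unbalanced $\ell$ as well.

Let $\mathcal F_t$ record the algorithm's random seed and the members of each of the lowest $t$ and highest $t$ layers. Fix $t\leq T$ and condition on $\mathcal F_{t-1}$. The remaining tokens, which we call hidden, have independent layers, uniform on $\{t-1,\dots,m-t\}$. This range has $s\geq m/2$ elements. For distinct hidden tokens, define
\[
J^\circ_{ij}=J_{ij}-\frac{1\{\ell(i)\neq m-t\}}s-\frac{1\{\ell(j)\neq t-1\}}s+\frac{s-1}{s^2}.
\]
The last three terms are $-\E[J_{ij}\mid\ell(i)]$, $-\E[J_{ij}\mid\ell(j)]$, and $\E J_{ij}$. Thus $J^\circ_{ij}$ has conditional mean zero given either one of its two layers. It follows that $J^\circ_{ij}$ and $J^\circ_{i'j'}$ are uncorrelated unless $\{i,j\}=\{i',j'\}$. Since $J^\circ_{ij}$ is an orthogonal projection of $J_{ij}$, we also have $\E(J^\circ_{ij})^2\leq1/s$. Let
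\[
r=w\sum_{i\neq j\text{ hidden}}J^\circ_{ij}\varphi_{ij}.
\]
The \emph{reduced answer} at step $t$ is the exact answer minus $r$.

Suppose $f$ is $\mathcal F_{t-1}$-measurable. Then its reduced answer is $\mathcal F_t$-measurable. Indeed, $J_{ij}-J^\circ_{ij}$ is $\mathcal F_t$-measurable for hidden pairs. If $i$ or $j$ is not hidden, its neighboring layers are recorded in $\mathcal F_t$, so $J_{ij}$ is measurable as well. Moreover,
\begin{equation}
\E\Bigl(\sum_k\norm{r_k}\Bigr)^2
\leq V\sum_k\E\norm{r_k}^2
\leq V\cdot\frac{2w^2}s\sum_{i\neq j}\sum_k\norm{\varphi_{ij,k}}^2
\leq\frac{8w^2V^3}s\leq\frac mV.
\label{eq:residual}
\end{equation}

\paragraph{The oracle.}
The oracle returns the reduced answer whenever it lies within tolerance $\xi$, and the exact answer otherwise. Consider also an ideal run that always receives reduced answers. By induction, query $t$ of the ideal run is $\mathcal F_{t-1}$-measurable, and its output is $\mathcal F_T$-measurable. By equation~\ref{eq:residual} and Markov's inequality, some ideal answer exceeds the tolerance with probability at most $Tm/(V\xi^2)\leq0.02$. Outside this event, the two runs coincide.

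\paragraph{Reflecting the middle layers.}
Let $\ell'$ be obtained by replacing $\ell(i)$ with $m-1-\ell(i)$ for every token in layers $T,\dots,3T-1$. This reflection preserves the law of $\ell$, balance, and the output of the ideal run. It preserves the set of contexts whose two tokens lie in these layers, and it exchanges their two label probabilities. The ideal output is therefore wrong on each such context under at least one of $\ell$ and $\ell'$. For balanced $\ell$, these contexts have total mass at least
\[
(2T-1)\Bigl(\frac V{2m}\Bigr)^2w\geq\frac1{64}.
\]
Consequently, with probability at least $0.68/2-0.02=0.32$, the assignment is balanced and the actual output is wrong on mass at least $1/128$. On this event, its loss exceeds the Bayes loss by at least $\beta^2/256$.

Excess over the Bayes loss is never negative. Hence some fixed balanced $\ell$ has expected excess at least $0.32\beta^2/256$. Since $\beta^2\geq\gamma^2/5=\kappa^2/(1280T^2)$ and $V\geq200T^2$,
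\[
\E\cL(\widehat p)-\cL(U^\star)\geq\frac{0.32\,\kappa^2}{256\cdot1280\,T^2}-V^{-4}\geq10^{-7}\,\frac{\kappa^2}{T^2}.
\]

\section{Proof of the lower bound on tokens}
\label{app:tokens}

This section proves equation~\ref{eq:token-lower}. Let $k=\lfloor V/2\rfloor\geq V/3$, $\gamma=\kappa/(2\sqrt d)$, and $\beta=\tanh\gamma$. The assumptions imply $2\kappa^2\leq d\leq3\kappa\sqrt{n/V}$. In particular, $\gamma^2\leq1/8$ and $\beta^2\geq0.9\gamma^2$.

\paragraph{A family of heads.}
Draw $s_1,\dots,s_k$ independently and uniformly from $\{\pm1\}^d$. Give $U^\star$ the rows $\gamma s_a/H$ and $-\gamma s_a/H$ for tokens $2a-1$ and $2a$, and a zero row for any unpaired token. Then $D(U^\star)\leq2\gamma\sqrt d/H=R$. Let $h$ be uniform on $\{He_1,\dots,He_d\}$, and draw $y$ from $p_{U^\star}(h)$.

Each cell $\{h=He_j,\ y\in\{2a-1,2a\}\}$ has probability
\[
\pi=\frac{2\cosh\gamma}{d\,(2k\cosh\gamma+V-2k)},
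\]
regardless of the signs. We have $\pi\leq3/(dV)$ and $dk\pi\geq2/3$. Within this cell, the labels have probabilities $(1\pm\beta s_{aj})/2$.

\paragraph{The signs cannot be recovered.}
Flip one sign $s_{aj}$. The KL divergence between the two laws of the sample is
\[
n\pi\cdot2\beta\gamma\leq\frac{6n\gamma^2}{dV}=\frac{3n\kappa^2}{2d^2V}\leq\frac38.
\]
Their total variation distance is less than $1/2$ by Pinsker's inequality. Every predictor is therefore wrong on each cell with probability at least $1/4$, averaged over the signs. The first paragraph of Appendix~\ref{app:steps} now bounds the average excess loss from below by
\[
\frac23\cdot\frac14\cdot\frac{\beta^2}2\geq\frac{0.9\,\kappa^2}{48\,d}\geq\frac\kappa{160}\sqrt{\frac Vn}.
\]
Some choice of signs attains at least this average.

\section{Steepest descent and spectral updates}
\label{app:separations}

\paragraph{Exact diameter descent.}
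Take $V=d=2$, and write $x=H(u_1-u_2)$ for the scaled difference of the two rows. The diameter of an update is $1/H$ times the Euclidean change in $x$. The exact steepest descent direction is therefore $-\nabla_x\cL$, and RowNorm gives the same direction.

Let $\mu=\kappa/(36T)\leq1/36$. Put mass $1/2$ on $h=He_1$ with a uniform label, mass $\mu$ on $h=He_2$ with label $1$, and the remaining mass on $h=0$. Up to a constant,
\[
\cL(x)=\tfrac12\log\cosh(x_1/2)+\mu\log(1+e^{-x_2}),
\]
so $\partial_1\cL=\frac14\tanh(x_1/2)$ and $-\mu<\partial_2\cL<0$. Start at $(c,-\kappa)$, where $c>0$ is chosen so that $\abs{\partial_1\cL}=\abs{\partial_2\cL}$. The comparator is $(c,0)$, whose displacement from the start has diameter $R$.

Along a diagonal direction the loss is coercive, so the line search has a solution. It makes the new gradient orthogonal to the old one. By induction, $\abs{\partial_1\cL}=\abs{\partial_2\cL}\leq\mu$ at every iterate. Hence $\abs{x_1}\leq2\operatorname{artanh}(4\mu)\leq9\mu$ throughout. Each step changes the two coordinates by equal absolute amounts, and therefore by at most $18\mu$. After $T$ steps, $x_2\leq-\kappa+18\mu T=-\kappa/2$. Using $\log(1+e^a)\geq\log2+a/2$ and $\log\cosh a\leq a^2/2$, we conclude that
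\[
\cL(U_T)-\cL(U^\star)\geq\frac{\mu\kappa}4-\frac{81\mu^2}{16}\geq\frac{\mu\kappa}{10}=\frac{\kappa^2}{360\,T}.
\]
This proves equation~\ref{eq:sd-lower}.

\paragraph{Updates in the span of the gradients.}
Take $d=1$ and $h=H$. The condition on $T$ implies $V\geq64$. Form two groups of $n=\lfloor V/3\rfloor\geq V/4$ tokens, all with initial logit zero. Each token in the first group is the label with probability $3/(4n)$, and each token in the second with probability $1/(4n)$. More than $T$ tokens remain. These are never labels, and their initial logit is $-\tau$. As $\tau\to\infty$, their total probability tends to zero uniformly over $HD(U-U_0)\leq\rho$. Choose $\tau$ so that this probability is at most $\min\{\xi/2,10^{-3}\}$.

At step $t\in\{0,\dots,T-1\}$, the oracle reports the exact gradient on the two groups. It reports $H\xi/2$ on the $t$th unused token and zero on the other unused tokens. Its error is at most $\xi$. By induction, logits remain constant within each group. The entries of $\widehat G_t/H$ on the two groups therefore have absolute value at most $1/n$.

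Write the final logit displacement as $\sum_tc_t\widehat G_t/H$. Comparing the $t$th unused token with one that was never selected gives $\abs{c_t}\xi/2\leq\rho$. The logit difference $x$ between the two groups thus satisfies
\[
\abs x\leq T\cdot\frac{2\rho}\xi\cdot\frac2n\leq\frac14.
\]
Up to an error of at most $0.002$ from the unused tokens, the loss is $\log n+\psi(x)$, where $\psi(x)=\log(1+e^x)-3x/4$. Convexity gives $\psi(x)\geq\log2-1/16>0.630$. The comparator raises the logits of the first group by one. Its displacement has diameter $1/H\leq R$, and $\psi(1)<0.564$. The excess loss is therefore at least $1/20$, which proves equation~\ref{eq:spectral-lower}.

\end{document}
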